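\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LS}{\operatorname{Ldim}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\pp}{\mathsf{pp}}

\title{Littlestone's Dimension Against an Efficient Nature:\\
Exponential Gaps from Near-Exponential Hardness of LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of a concept class, given as a binary matrix of size $n$, when Nature and the learner are both computationally bounded. Manurangsi and Rubinstein observed that optimal play is intractable for Nature, and asked whether this makes the mistake bound model too pessimistic.

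Assuming that Learning with Errors (LWE) is nearly exponentially hard, we show that Littlestone's Dimension can be wrong by an exponential in either direction. Our main result is a distribution over classes of dimension $\poly(\log\log n)$ on which an oblivious, $\polylog(n)$-time Nature forces $(\log n)^{1-\varepsilon}$ expected mistakes on every polynomial-time learner. This nearly matches the bound of the Halving algorithm. Nature's code is public and she has no trapdoor for the class; only her coins are secret. We also give a distribution over classes of dimension $(\log n)^{1-o(1)}$ on which efficient Natures force only $\poly(\log\log n)$ mistakes, with high probability. Finally, we prove without assumptions that if an efficient Nature reveals her code and her coins, then an efficient learner makes at most $2d+1$ expected mistakes on every class of dimension $d$.
\end{abstract}

\section{Introduction}

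In online learning, Nature presents elements one at a time. The learner predicts whether each belongs to an unknown concept from a known class, and is then told the answer. When both players have unlimited time, the optimal number of mistakes is Littlestone's Dimension~\cite{Lit88}.

Suppose that the class is given explicitly, as a binary matrix with $n$ entries. Manurangsi and Rubinstein~\cite{MR17} proved that, under the randomized Exponential Time Hypothesis, the dimension is then hard to approximate. They deduced that Nature cannot play optimally in polynomial time, and raised two questions. Can an efficient learner be approximately optimal? And if the worst-case Nature is intractable, is the model too pessimistic?

The second question suggests a way around the first. Even if some sequence of examples defeats an efficient learner, producing it might require solving a hard problem about the class. So one may hope that a learner who knows Nature's code, and has much more time than she does, can always come close to Littlestone's bound.

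We show that this hope fails, assuming that LWE in dimension $\lambda$ requires circuits of size $2^{\lambda/\polylog\lambda}$ (Assumption~\ref{ass:lwe}). Fix any constant $\alpha\ge1$, and call an algorithm \emph{fast} if it runs in time $n^{(\log\log n)^\alpha}$. Polynomial-time algorithms are fast for large $n$. Each class below has a description of length $\polylog(n)$, from which any matrix entry can be computed in time $\polylog(n)$. Both players receive the description and the matrix, and nothing else about the class.

\begin{theorem}[Small Dimension, Many Mistakes]\label{thm:main}
Suppose Assumption~\ref{ass:lwe} holds, and let $\varepsilon>0$. For infinitely many $n$ there are a distribution over classes of size $n$, whose descriptions can be sampled in expected time $\polylog(n)$, and an oblivious randomized Nature running in time $\polylog(n)$, such that:
\begin{itemize}
\item every class in the support has Littlestone's Dimension $(\log\log n)^{O(1)}$;
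\item every fast randomized learner makes at least $(\log n)^{1-\varepsilon}$ mistakes, in expectation over the class and the players' coins, once $n$ is large enough.
\end{itemize}
The exponent $O(1)$ depends on $\varepsilon$, on $\alpha$, and on the constant in the assumption.
\end{theorem}

On other classes the model is indeed too pessimistic, and by a similar amount.

\begin{theorem}[Large Dimension, Few Mistakes]\label{thm:weak}
Suppose Assumption~\ref{ass:lwe} holds. For infinitely many $n$ there are a distribution over classes of size $n$, samplable as above, and a deterministic learner taking polynomial time per round, such that:
\begin{itemize}
\item every class in the support has VC Dimension, and hence Littlestone's Dimension, at least $\log n/(\log\log n)^{O(1)}$;
\item against every fast Nature, even an adaptive one, the learner makes $(\log\log n)^{O(1)}$ mistakes with probability $1-o(1)$ over the class and Nature's coins.
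\end{itemize}
\end{theorem}

The only advantage of the Nature in Theorem~\ref{thm:main} is that her coins are secret. She cannot do without it. Call a Nature \emph{transparent} if, together with each element, she shows the learner all the coins that she has tossed so far.

\begin{theorem}[Nature Without Secrets]\label{thm:transparent}
There is a randomized learner that, given a class $\cC$ and the code of a transparent adaptive Nature with total running time $T$, takes time $\poly(T)$ and has the following guarantee. If it makes $\mu$ mistakes in expectation, then an oblivious $\poly(T)$-time Nature forces $(\mu-1)/2$ expected mistakes on every learner, however slow. In particular, $\mu\le2\LS(\cC)+1$.
\end{theorem}

\subsection{Discussion}

The parameters of Theorem~\ref{thm:main} leave little room. The Halving algorithm runs in polynomial time and makes at most $\log n$ mistakes. Polynomial-time learners can also make $2^{O(d)}$ mistakes on classes of dimension $d$~\cite{AAD23,KS24}, so the dimension has to be $\Omega(\log\log n)$. And a learner with time $n^{O(d)}$ can play optimally, by computing dimensions as in~\cite[Appendix~A]{MR17}.

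Under our assumption, the theorem also answers the first question of~\cite{MR17} in the negative. No polynomial-time learner is within a factor $(\log n)^{1-\varepsilon}$ of optimal, and none has mistake bound $2^{d^{o(1)}}$. Both statements hold even if the guarantee is required only against a known, oblivious, polylogarithmic-time Nature.

There are two restrictions to keep in mind. First, our assumption is much stronger than polynomial hardness of LWE. This is natural here, because the learner's task can be solved in quasi-polynomial time. Second, the classes are sampled with randomness that is then discarded. Neither player sees this randomness, but unlimited preprocessing of the class could recover it. Theorem~\ref{thm:main} says nothing about learners that are allowed such preprocessing.

\subsection{Techniques}

Nature draws a random target concept, commits to it, and then reveals its labels one at a time. The commitment is binding, so an unbounded learner can read all future labels from it. It is also hiding, so a fast learner cannot. The work lies in building this into a class whose dimension is small against \emph{all} Natures, including those that ignore the protocol.

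\paragraph{Forcing valid openings.}
An element holds at most $\log n$ bits, so any secret that fits in one element can be found by exhaustive search. We therefore let each element carry one share of the commitment and of an opening, in such a way that $\poly(\log\log n)$ shares determine them. A concept checks shares by comparing them with a polynomial hash, and the seed of this hash is a part of the concept itself. If many accepted shares do not come from a valid opening, then the seed is a root of a known low-degree polynomial. Thus a cheating Nature gives away that part of the concept, up to $O(\log\log n)$ bits.

\paragraph{Many rounds.}
We arrange the rounds as the leaves of a shallow tree, and attach one check to each internal node. After the last valid opening, the remaining rounds are covered by few subtrees. In each of them Nature must cheat almost at once. This bounds the dimension by a polynomial in the arity and depth of the tree and in $\log\log n$, although the number of rounds is exponential in the depth.

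\subsection{Related Work}

Frances and Litman~\cite{FL98} reduced the computation of the VC Dimension to optimal mistake bound learning. Manurangsi~\cite{Man23} improved the inapproximability factors of~\cite{MR17} to $o(\log n)$, under Gap-ETH or a strong planted clique hypothesis. Theorem~\ref{thm:weak} is close in spirit to these results, since it hides a shattered set. The additional point is an efficient learner that succeeds as long as the set is not found. Hardness of approximating the dimension does not by itself bound the mistakes of a learner from below.

Exponential mistake lower bounds are known for learners that see the class only through a consistency or ERM oracle~\cite{KS24,AHR25}. Those arguments do not apply to a learner who can read the matrix. Blum~\cite{Blu94} used one-way functions to construct examples that reveal the past and hide the future, and our Nature follows that outline. His class is implicit and exponentially large, so his learner cannot enumerate the concepts; ours can. Voitovych, Shetty, Golowich and Rakhlin~\cite{VSGR26} give positive results against a time-bounded Nature for classes of fixed VC Dimension. In Theorem~\ref{thm:main} the dimension is allowed to grow.

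We borrow several tools. The shares are packed secret shares~\cite{FY92}, tested for linear and quadratic constraints much as in Ligero~\cite{AHIV17}. Turning inconsistency into a small common neighborhood is a theme of parameterized inapproximability~\cite{Lin18,KLM19}. Our commitment comes from a hidden-bits generator~\cite{QRW19}, and its construction follows that of Waters~\cite{Wat24}. We prove its properties in Appendix~\ref{app:commit}, because we need openings of nearly linear length that are verified by linear equations.

\section{Preliminaries}

Logarithms are in base two. A class $\cC$ is a family of subsets of a finite universe $\cU$, listed possibly with repetitions. Its size is $n=|\cC||\cU|$.

\begin{definition}[Littlestone's Dimension~\cite{Lit88}]
A \emph{mistake tree} is a complete binary tree whose internal nodes are labeled by elements, such that every root-to-leaf path is realized by some concept. Here a concept realizes a path if it contains the elements at which the path turns right, and none of those at which it turns left. $\LS(\cC)$ is the largest depth of a mistake tree.
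\end{definition}

$\LS(\cC)$ is the optimal mistake bound of a deterministic learner~\cite{Lit88}. It is at least the VC Dimension, the size of the largest set on which $\cC$ induces all subsets.

A \emph{Nature} is a randomized interactive algorithm. In each round she announces an element, receives a prediction, and announces a label. Her labels must agree with some concept. She is \emph{oblivious} if she ignores the predictions. Her running time is her total time over all rounds.

\subsection{LWE and Commitments}

Throughout, $\lambda$ is a large integer, $q$ is the least prime above $\lambda^{10}$, and $\F=\mathbb Z_q$. We let $m=\lceil C\lambda\log q\rceil$ for a large enough absolute constant $C$. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with parameter $2\sqrt\lambda$. A sample from $\chi$ has absolute value at most $\lambda$, except with negligible probability, meaning $\lambda^{-\omega(1)}$.

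\begin{assumption}[Near-Exponential Hardness of LWE]\label{ass:lwe}
There is a constant $a\ge1$ such that the following holds for all large $\lambda$. Let $A\in\F^{\lambda\times m}$, $\sigma\in\F^\lambda$ and $v\in\F^m$ be uniform, and let $e\sim\chi^m$. No circuit of size $2^{\lambda/\log^a\lambda}$ distinguishes $(A,A^\top\sigma+e)$ from $(A,v)$ with advantage $\lambda^{-2}$.
\end{assumption}

LWE was introduced by Regev~\cite{Reg09}. To our knowledge, the best attacks for these parameters take time $2^{\Theta(\lambda)}$.

We fix three more parameters:
\[
s=\lceil\log^{a+\alpha+6}\lambda\rceil,\qquad
L=\big\lceil 2m\lceil\log q\rceil/s\big\rceil,\qquad
N=sL=\Theta(\lambda\log^2\lambda).
\]
A \emph{system} is a list of at most $\lambda^2$ equations $Py+Qw=b$ over $\F$. A \emph{solution} consists of $y\in\F^N$ and a \emph{Boolean} vector $w\in\{0,1\}^N$ that satisfy them.

The next lemma gives one short commitment to many messages, each of which can be opened separately.

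\begin{lemma}[Commitments]\label{lem:commit}
Let $\ell_1,\dots,\ell_k\ge0$ be message lengths with $k\le\lambda$ and $\sum_i\ell_i\le\lambda$. One can sample, in expected time $\poly(\lambda)$, public parameters $\pp$ that specify a system $P_iy+Q_iw=b_i(z)$ for every $i\in[k]$ and $z\in\{0,1\}^{\ell_i}$. The system is computable in time $\poly(\lambda)$. Say that $y$ \emph{opens to $z$ at $i$}, with \emph{opening} $w$, if $(y,w)$ is a solution of this system. Then:
\begin{itemize}
\item (Correctness) Given $\pp$ and messages $z_1,\dots,z_k$, a randomized $\poly(\lambda)$-time algorithm outputs $y,w_1,\dots,w_k$ such that $w_i$ opens $y$ to $z_i$ at $i$.
\item (Binding) Every $y\in\F^N$ opens to at most one message at each $i$.
\item (Hiding) Suppose Assumption~\ref{ass:lwe} holds. For every $J\subseteq[k]$ there is a simulator that receives only $(z_i)_{i\in J}$ and outputs $(\pp,y,(w_i)_{i\in J})$, with valid openings $w_i$. For all messages, no circuit of size $2^{\lambda/\log^{a+1}\lambda}$ distinguishes its output from the real triple with advantage more than $2/\lambda$.
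\end{itemize}
\end{lemma}

\subsection{Useful Lemmata}

We will bound the dimension through a learner that gets some help.

\begin{lemma}\label{lem:hints}
Suppose that, after each of its mistakes, a deterministic learner receives a hint from a set of size $\Gamma$, chosen with knowledge of the target. If it makes at most $b$ mistakes for every target and sequence, then $\LS(\cC)=O(b\log(2b\Gamma))$.
\end{lemma}

\begin{proof}
Run the learner along each path of a mistake tree of depth $h$, with a target that realizes the path. The rounds of the mistakes, together with the hints, determine the path. Hence $2^h\le(h\Gamma+1)^b$.
\end{proof}

Next comes the gadget used in both constructions. Fix a system $Py+Qw=b$ and a finite extension field $\K$ of $\F$. Let $\zeta_j=-j\in\F$ for $j\in[s]$, and let $Z(\tau)=\prod_j(\tau-\zeta_j)$. Split $y$ and $w$ into $s$ blocks of length $L$. Let $\hat y(\tau)$ and $\hat w(\tau)$ be the vectors of polynomials of degree less than $s$ whose values at $\zeta_j$ are the $j$-th blocks. Define $\hat P(\tau)$ and $\hat Q(\tau)$ in the same way from the blocks of columns. The system then reads
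\begin{equation}\label{eq:sum}
\sum_{j=1}^s\big(\hat P\hat y+\hat Q\hat w-b/s\big)(\zeta_j)=0.
\end{equation}

\begin{definition}[Seeds, Tags and Shares]
A \emph{seed} is an element $\varphi\in\K$. A \emph{tag} is a member of
\[
\cG=\Big\{(g_1,g_2)\in\K[\tau]^2:\ \deg g_1<s,\ \ \deg g_2<2s,\ \ \textstyle\sum_jg_2(\zeta_j)=0\Big\},
\]
a space of dimension $3s-1$ over $\K$. A \emph{share} is a tuple $(t,Y,W,o)$ with \emph{position} $t\in[\lambda]\subseteq\F$, vectors $Y,W\in\F^L$, and $o\in\K^2$. Writing $\circ$ for the coordinatewise product, put
\[
u=\Big(Y,\ W,\ \frac{W\circ W-W}{Z(t)}\Big),\qquad
u'=\hat P(t)Y+\hat Q(t)W-b/s.
\]
The \emph{check} of the share is the pair of polynomials
\[
F(X)=o+\Big(\sum_{i\ge1}u_iX^i,\ \sum_{i\ge1}u_i'X^i\Big)\in\K[X]^2.
\]
A pair $(\varphi,g)\in\K\times\cG$ \emph{accepts} the share if $g(t)=F(\varphi)$.

A set of shares is \emph{coherent} if there is a polynomial $G(\tau,X)=\sum_{i\ge0}G_i(\tau)X^i$, with all $G_i\in\cG$, such that every share in the set satisfies $F(X)=G(t,X)$.
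\end{definition}

Checks have degree at most $\lambda^2$, and coherence can be tested by linear algebra.

\begin{lemma}[Gadget Lemma]\label{lem:gadget}
Let $S$ be a set of shares for one system.
\begin{enumerate}
\item For every solution $(y,w)$ and seed $\varphi$, one can efficiently compute a tag $H=H(y,w,\varphi)$ such that, for all $g\in\cG$ and all $t$, the pair $(\varphi,g)$ accepts $\big(t,\hat y(t),\hat w(t),(g-H)(t)\big)$.
\item If $S$ is incoherent, then at most $\lambda^2$ seeds occur in pairs that accept all of $S$.
\item If $S$ is coherent and has at least $s$ distinct positions, then there is a unique $y\in\F^N$ such that $Y=\hat y(t)$ throughout $S$. If $S$ has at least $2s$ distinct positions, then this $y$ is part of a solution.
\item Let $x$ be a share at position $t$. Suppose that $S$ has a share at $t$, or has at least $2s$ distinct positions. Among the pairs $(\varphi,g)$ that accept all of $S$, whether $x$ is accepted depends only on $\varphi$. If $S\cup\{x\}$ is coherent, then all these pairs accept $x$.
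\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $w$ is Boolean, $Z$ divides $\hat w\circ\hat w-\hat w$. Substitute $Y=\hat y(t)$ and $W=\hat w(t)$. Each coordinate of $u$ becomes a polynomial in $t$ of degree less than $s$. Each coordinate of $u'$ becomes a polynomial of degree less than $2s$ whose values at the $\zeta_j$ sum to zero, by~\eqref{eq:sum}. So $H=(\sum_iu_i\varphi^i,\sum_iu_i'\varphi^i)$ is a tag, and $F(\varphi)=(g-H)(t)+H(t)=g(t)$.

(2) Write $t_x$ and $F_x$ for the position and the check of $x\in S$. As $g$ ranges over $\cG$, the vectors $(g(t_x))_{x\in S}$ form a $\K$-linear subspace. Incoherence means that, for some $i$, the coefficient of $X^i$ in $(F_x(X))_{x\in S}$ lies outside this subspace. Take a linear functional that vanishes on the subspace but not on that coefficient. Applied to $(F_x(X))_{x\in S}$, it gives a nonzero polynomial of degree at most $\lambda^2$. The seed of every accepting pair is a root.

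(3) The first components of $G_1,\dots,G_{3L}$ give vectors $\hat y,\hat w,\hat v$ of polynomials of degree less than $s$ that interpolate the three parts of $u$. They take values in $\F$ at $s$ points of $\F$, so they are unique and have coefficients in $\F$. Their values at the $\zeta_j$ define $y$ and $w$. Now suppose there are $2s$ positions. The polynomials $\hat w\circ\hat w-\hat w-Z\hat v$ have degree less than $2s$ and vanish at every position, so they are zero. Thus $w$ is Boolean. In the same way, the second components of $G_1,G_2,\dots$ are the coordinates of $\hat P\hat y+\hat Q\hat w-b/s$. Since each $G_i$ is a tag, \eqref{eq:sum} holds.

(4) Given $\varphi$, acceptance of $S$ fixes the value of $g$ at every position of $S$. This fixes $g(t)$, directly or by interpolation. If $G$ witnesses the coherence of $S\cup\{x\}$, then the tag $G(\cdot,\varphi)$ takes the same values. So $g(t)=G(t,\varphi)=F_x(\varphi)$.
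\end{proof}

\section{Small Dimension, Many Mistakes}

In this section we prove Theorem~\ref{thm:main}.

\subsection{A Candidate Construction (and Why It Fails)}

This subsection is informal and is not used in the proofs.

A first attempt is to let Nature use a fresh commitment in each round. She spells out a commitment to a random bit, presents an element whose label is that bit, and must then open the commitment in order to continue. A fast learner cannot predict the bit. An unbounded learner apparently can.

However, a concept class cannot enforce an order on the examples. A dishonest Nature presents the element first and contradicts the learner's prediction. Only then does she commit to the label that she gave, and open the commitment. She can repeat this in every round, so the dimension is as large as the number of rounds.

We therefore put a share of the commitment into \emph{every} element, so that Nature can delay committing for only about $s$ rounds. We also use a \emph{single} commitment for the whole game, so that she gets this delay only once. This is why we need the short commitments of Lemma~\ref{lem:commit}.

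\subsection{The Final Construction}

Let $K=\lceil1/\varepsilon\rceil$ and $r=(3s)^K$. Let $D$ be the largest integer for which $\Lambda:=(3sr)^D$ is at most $\lambda/(sr)$. Consider the complete $r$-ary tree of depth $D$, and number its $M=r^D$ leaves from left to right. From now on, \emph{node} means an internal node.

A concept is indexed by a string $c\in\F^\Lambda$, laid out along the tree as follows. A leaf $t$ owns one symbol $c[t]$. A node $\nu$ of height $h$ owns a substring
\[
c[\nu]=(\varphi_\nu,g_\nu)
\]
of length $(3sr)^h$. Its seed $\varphi_\nu$ is the concatenation of the strings of its children, read as an element of the extension field of degree $r(3sr)^{h-1}$. The remaining symbols are the coordinates of a tag $g_\nu$ over that field. The root owns all of $c$.

The \emph{prefix} of a leaf or node is the part of $c$ that precedes its string. For a node $\nu$, let $z_\nu(c)$ be the binary encoding of the strings of its left siblings; it may be empty. The prefix of $\nu$ determines $z_\nu(c)$. Conversely, the prefix of $\nu$ is determined by the messages $z_{\nu'}(c)$ for $\nu'$ on the path from the root to $\nu$, including $\nu$. The total length of all messages is at most $Dr\Lambda\lceil\log q\rceil\le\lambda$, and there are fewer than $\lambda$ nodes. So Lemma~\ref{lem:commit} applies, with one index for each node.

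The class is defined in Figure~\ref{fig:class}.

\begin{figure}[ht]
\begin{framed}
Sample $\pp$ as in Lemma~\ref{lem:commit}. The description of the class consists of $\pp$ and representations of the $D$ extension fields.
\begin{itemize}
\item An element $x$ consists of a leaf $t$, a string $p$ as long as the prefix of $t$, a vector $Y\in\F^L$, and a pair $(W_\nu,o_\nu)$ for each of the $D$ ancestors $\nu$ of $t$.
\item The \emph{share of $x$ at $\nu$} is $(t,Y,W_\nu,o_\nu)$. It is a share for the system $P_\nu y+Q_\nu w=b_\nu(z)$, where $z$ is the message for $\nu$ read from $p$.
\item The concept $c\in\F^\Lambda$ contains $x$ if and only if
\begin{enumerate}
\item the prefix of $t$ in $c$ is $p$;
\item $c[t]=1$; and
\item for every ancestor $\nu$ of $t$, the pair $(\varphi_\nu,g_\nu)$ accepts the share of $x$ at $\nu$.
\end{enumerate}
\end{itemize}
\end{framed}
\caption{The class for Theorem~\ref{thm:main}}\label{fig:class}
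\end{figure}

{\bf Size of the Class.} Concepts and elements are strings of $O(\Lambda+DL)$ symbols, and there are at least $q^L$ elements. Since $D\le\log\lambda$,
\begin{equation}\label{eq:size}
\lambda/s\le\log n\le O(\lambda\log^4\lambda/s).
\end{equation}
In particular, $\poly(\lambda)=\polylog(n)$ and $\log\lambda=\Theta(\log\log n)$. Building the matrix and running a fast algorithm on it can be done by a circuit of size $2^{O(\lambda/\log^{a+2}\lambda)}$. Finally, $M=\Lambda^{K/(K+1)}$ and $\Lambda\ge\lambda/\polylog\lambda$, so for large $\lambda$,
\begin{equation}\label{eq:rounds}
M/3\ge\lambda^{1-\varepsilon}\ge(\log n)^{1-\varepsilon}.
\end{equation}

\subsection{Nature Forces Many Mistakes}

Nature proceeds as follows.
\begin{enumerate}
\item She draws a target $c$. The leaf symbols are uniform in $\{0,1\}$, the tags are uniform, and all are independent.
\item She commits to the messages $z_\nu(c)$, obtaining $y$ and openings $w_\nu$.
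\item For every node she computes the \emph{pad} $O_\nu=g_\nu-H(y,w_\nu,\varphi_\nu)$, using Lemma~\ref{lem:gadget}(1).
\item In round $t=1,\dots,M$ she presents the element $x_t$ that has leaf $t$, the true prefix $p_t$ of $t$, and $Y=\hat y(t)$, $W_\nu=\hat w_\nu(t)$, $o_\nu=O_\nu(t)$. She labels it $c[t]$.
\end{enumerate}
She is oblivious and takes time $\poly(\lambda)$. By Lemma~\ref{lem:gadget}(1), all her shares are accepted by $c$, so her labels agree with $c$.

\begin{lemma}\label{lem:unpredictable}
In every round, a fast learner errs with probability at least $1/2-2/\lambda$.
\end{lemma}

\begin{proof}
Fix $t$, and let $J$ be the set of nodes that have a leaf numbered at most $t$ below them. Given $c$ and $(\pp,y,(w_\nu)_{\nu\in J})$, a circuit can build the matrix and $x_1,\dots,x_t$, run the learner, and test whether its $t$-th prediction is $c[t]$. By the hiding property, applied for each fixed $c$, replacing the triple by a simulated one changes the probability of this event by at most $2/\lambda$. It remains to show that, with a simulated triple, the learner's view is independent of $c[t]$.

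The prefix $p_t$ determines the messages of all nodes in $J$. So $p_t$ and the simulated triple are jointly independent of the rest of $c$, which includes $c[t]$ and the tags of the ancestors of $t$. A node of $J$ that is not an ancestor of $t$ has its whole string inside $p_t$. Hence, once $p_t$ and the triple are fixed, the learner's view is a function of the pads of the ancestors $\nu_1,\dots,\nu_D$ of $t$, listed from the parent up.

Now also fix all of $c$ except the tags $g_{\nu_1},\dots,g_{\nu_D}$. Of these tags, the seed $\varphi_{\nu_h}$ involves only $g_{\nu_1},\dots,g_{\nu_{h-1}}$. So $O_{\nu_h}$ equals $g_{\nu_h}$ minus a function of the earlier tags, and the map from the $D$ tags to the $D$ pads is a bijection. The pads are therefore uniform, whatever the value of $c[t]$.
\end{proof}

\subsection{The Dimension Is Small}

\begin{lemma}\label{lem:dimension}
Every class produced in Figure~\ref{fig:class} has Littlestone's Dimension $O(rsD^3\log\lambda)$.
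\end{lemma}

We describe a learner with hints and no time limit, to which we will apply Lemma~\ref{lem:hints}. The target $c$ and the sequence are now arbitrary.

The learner keeps the set $\cV$ of concepts that agree with its past mistakes and with everything it has deduced from hints. Always $c\in\cV$. It predicts $1$ exactly when all concepts in $\cV$ contain the element. Thus every mistake is on an element of $c$.

Let $S_\nu$ be the set of shares at $\nu$ of the mistakes made so far at leaves below $\nu$. These are all shares for one system, the one with message $z_\nu(c)$. There are two kinds of hints.

\begin{itemize}
\item When $S_\nu$ first becomes incoherent, a hint names the seed $\varphi_\nu$ of $c$ among the at most $\lambda^2$ candidates from Lemma~\ref{lem:gadget}(2). From then on, $\nu$ is \emph{pinned}.
\item Suppose that the mistakes reach $s$ distinct leaves and the root's shares are still coherent. By Lemma~\ref{lem:gadget}(3), they determine a vector $y$. Call a node $\nu$ \emph{open} if $y$ opens to $z_\nu(c)$ at $\nu$, and \emph{live} if it and all its ancestors are open. A hint names the last live node $\nu^*$ in preorder, or says that there is none. By binding, the learner can deduce $z_\nu(c)$ for $\nu^*$ and its ancestors. It thereby learns the prefix of $\nu^*$ in $c$.
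\end{itemize}
The hints that follow one mistake take at most $\Gamma=\lambda^{2D+2}$ values.

\subsubsection{Part I: Few Mistakes for Each Node and Each Leaf}

Say that a mistake $x$ is \emph{blamed} on an ancestor $\nu$ of its leaf if, just before the mistake, the seed and tag at $\nu$ of some concept in $\cV$ reject the share of $x$ at $\nu$.

\begin{lemma}\label{lem:local}
At most $2s+1$ mistakes are blamed on any one node. At most $D+1$ mistakes are made at any one leaf.
\end{lemma}

\begin{proof}
Let $x$ be a mistake at leaf $t$ that is blamed on $\nu$. Suppose that $S_\nu$ already contains position $t$, or already has $2s$ positions. We claim that $x$ causes $\nu$ to become pinned. Every concept in $\cV$ accepts $S_\nu$, and $c$ also accepts the new share. If $\nu$ were already pinned, all concepts in $\cV$ would have the same seed at $\nu$ as $c$, and would accept the new share by Lemma~\ref{lem:gadget}(4). If $S_\nu$ remained coherent, they would accept it by the same lemma. Both cases contradict the blame, and the claim follows.

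So all but one of the mistakes blamed on $\nu$ add a new position to $S_\nu$ while it has fewer than $2s$. This gives the first bound.

After one mistake at $t$, every concept in $\cV$ has the same prefix of $t$ as $c$, and has symbol $1$ at $t$. Each later mistake at $t$ is therefore blamed on some ancestor. By the claim, it pins that ancestor, and there are only $D$ of them.
\end{proof}

\subsubsection{Part II: Few Nodes Matter}

\begin{lemma}\label{lem:total}
The learner makes $O(rsD^2)$ mistakes.
\end{lemma}

\begin{proof}
Once the root is pinned, the concepts in $\cV$ differ from $c$ only in the root's tag. All later mistakes are blamed on the root, so there are at most $2s+1$ of them. At most $s(D+1)$ mistakes are made until $s$ distinct leaves are reached. It remains to count the mistakes made after the hint about $\nu^*$ and while the root is not yet pinned. Just before any such mistake the root's shares are coherent, so all earlier mistakes satisfy $Y=\hat y(t)$.

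Call a node \emph{dead} if it is a child of $\nu^*$, or a right sibling of $\nu^*$ or of an ancestor of $\nu^*$. If there is no live node, call only the root dead. There are at most $rD$ dead nodes. None is open, because an open one would be live and would come after $\nu^*$ in preorder. Every leaf lies to the left of $\nu^*$, or is a child of $\nu^*$, or lies below a dead node. We count the three cases separately.

\emph{Leaves to the left of $\nu^*$.} The learner knows the prefix of $\nu^*$. This includes the prefix and symbol of such a leaf, and the strings of all its ancestors other than the ancestors of $\nu^*$. So every mistake here is blamed on an ancestor of $\nu^*$. There are at most $D(2s+1)$ such mistakes.

\emph{Leaves that are children of $\nu^*$.} These contribute at most $r(D+1)$ mistakes.

\emph{Leaves below a dead node $\nu$.} As long as $\nu$ is not pinned, $S_\nu$ is coherent. It then has fewer than $2s$ positions. Otherwise, since its shares satisfy $Y=\hat y(t)$, Lemma~\ref{lem:gadget}(3) would show that $y$ opens to $z_\nu(c)$ at $\nu$. Hence the mistakes up to and including the one that pins $\nu$ lie on at most $2s$ leaves, and there are at most $2s(D+1)$ of them.

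After $\nu$ is pinned, all concepts in $\cV$ agree with $c$ on $\varphi_\nu$. They also agree on the prefix of $\nu$, because there has been a mistake below $\nu$. So each later mistake below $\nu$ is blamed on $\nu$ or on one of its ancestors. There are at most $D(2s+1)$ of these.

Summing over the dead nodes gives the bound.
\end{proof}

\subsubsection{Putting Things Together}

Lemma~\ref{lem:dimension} follows from Lemma~\ref{lem:hints}, with $b=O(rsD^2)$ and $\log\Gamma=O(D\log\lambda)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters $r$, $s$ and $D$ are all $\polylog\lambda$. By Lemma~\ref{lem:dimension} and~\eqref{eq:size}, the dimension is $(\log\log n)^{O(1)}$. By Lemma~\ref{lem:unpredictable}, a fast learner makes at least $M/3$ expected mistakes. By~\eqref{eq:rounds}, this is at least $(\log n)^{1-\varepsilon}$.
\end{proof}

\section{Large Dimension, Few Mistakes}

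We now prove Theorem~\ref{thm:weak}. A single copy of the gadget suffices, applied to a system that neither player can solve.

\subsection{The Construction}

Sample an LWE instance $(A,v)$ with $v=A^\top\sigma+e$, conditioned on $\|e\|_\infty\le\lambda$. Let $\beta$ be the power of two in $[\lambda^6,2\lambda^6)$. Consider the equations $A^\top\sigma'+e'=v$ in unknowns $\sigma'\in\F^\lambda$ and integers $e'\in[-\beta,\beta)^m$. Writing the coordinates of $\sigma'$ and $e'+\beta$ in binary turns them into a system $Qw=b$, with $P=0$. This system has a solution.

Let $M=\lfloor\lambda/s^2\rfloor$, and let $\K\cong\F^M$ be the extension of degree $M$. The elements are the shares $(t,0,W,o)$ with $t\in[M]$. The concepts are the pairs $(\varphi,g)\in\K\times\cG$. A concept contains an element if it accepts the share and the $t$-th coordinate of $\varphi$ is $1$. The size of this class again satisfies~\eqref{eq:size}.

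{\bf Large Dimension.} Let $w$ be a solution, and put $x_t=(t,0,\hat w(t),0)$. For every $\varphi\in\{0,1\}^M$, the concept $(\varphi,H(0,w,\varphi))$ accepts all these shares, by Lemma~\ref{lem:gadget}(1). It contains $x_t$ exactly when $\varphi_t=1$. So the VC Dimension is at least $M\ge\log n/(\log\log n)^{O(1)}$.

\subsection{The Learner}

The \emph{closure algorithm} for a class predicts $1$ exactly when all concepts that contain its past mistakes also contain the new element. Our learner has two stages.

In the first stage it runs the closure algorithm, until the set of its mistakes becomes incoherent. By Lemma~\ref{lem:gadget}(4), every mistake that preserves coherence is at a new position. Let $\mathcal B$ be the event that, at some time in this stage, the mistakes are coherent and have $2s$ positions. Unless $\mathcal B$ occurs, the stage has at most $2s$ mistakes.

In the second stage, at most $\lambda^2$ seeds remain possible, by Lemma~\ref{lem:gadget}(2). For each of them the learner runs, as an expert, the closure algorithm for the concepts with that seed. By Lemma~\ref{lem:gadget}(4), the expert with the true seed makes at most $2s$ mistakes. The learner combines the experts by Weighted Majority. With $k$ experts, one of which errs at most $b$ times, this algorithm makes $O(b+\log k)$ mistakes~\cite{LW94}.

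Thus, outside $\mathcal B$, the learner makes $O(s+\log\lambda)=(\log\log n)^{O(1)}$ mistakes. It takes polynomial time per round.

Finally, we bound the probability of $\mathcal B$. By Lemma~\ref{lem:gadget}(3), $\mathcal B$ can occur only if the system has a solution. For uniform $v$, it has one with probability at most $q^\lambda(2\beta/q)^m$, which is negligible. A circuit of size $2^{O(\lambda/\log^{a+2}\lambda)}$ can build the class from $(A,v)$, simulate the game against a fast Nature, and test for $\mathcal B$. By Assumption~\ref{ass:lwe}, $\Pr[\mathcal B]\le\lambda^{-2}+\lambda^{-\omega(1)}$ in the real game. This proves Theorem~\ref{thm:weak}. \qed

\section{Conclusion and Open Questions}

Under near-exponential hardness of LWE, Littlestone's Dimension gives neither an approximate upper bound nor an approximate lower bound on the number of mistakes in a game between efficient players. If Nature reveals her coins, the upper bound is restored up to a factor of about two.

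Our Nature uses a commitment that can be opened piece by piece. Would sufficiently hard one-way functions be enough? It is also open whether Theorem~\ref{thm:main} holds for one fixed family of classes, against learners with unlimited preprocessing. An optimal strategy for Nature always has a description of polynomial size, namely a mistake tree. We do not know whether an approximately optimal strategy for the learner always has a circuit of polynomial size.

\appendix

\section{Commitments from LWE}\label{app:commit}

We prove Lemma~\ref{lem:commit} from two standard facts. In this appendix, \emph{close} means within negligible statistical distance.

\begin{lemma}[Lattice Trapdoors~\cite{GPV08,MP12}]\label{lem:gpv}
Let $R$ be an $m\times\lambda^3$ matrix of independent discrete Gaussians on $\mathbb Z$ with parameter $m$. Except with negligible probability, its entries have absolute value at most $m^2$. Moreover:
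\begin{enumerate}
\item If $A$ is a uniform matrix over $\F$ with $m$ columns and at most $2\lambda$ rows, then $(A,AR)$ is close to uniform.
\item There is a $\poly(\lambda)$-time algorithm $\mathsf{Pre}$ that maps $U\in\F^{\lambda\times\lambda^3}$ to a pair of matrices, such that, for uniform $U$, the triple $(\mathsf{Pre}(U),U)$ is close to $(A,R,AR)$ with $A$ uniform in $\F^{\lambda\times m}$.
\end{enumerate}
\end{lemma}

The algorithm $\mathsf{Pre}$ generates $A$ with a trapdoor, and samples a Gaussian preimage of each column of $U$.

\begin{lemma}[Leftover Hashing with Leakage~\cite{DORS08}]\label{lem:lhl}
Let $\rho\in\{0,1\}^h$ and $U'\in\F^{\ell\times h}$ be uniform and independent, and let $f$ be a function with at most $2^k$ values. Then the statistical distance of $(U',f(\rho),U'\rho)$ from $(U',f(\rho),v)$, for uniform $v\in\F^\ell$, is at most $\sqrt{q^\ell2^{k-h}}$.
\end{lemma}

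{\bf The Scheme.} Draw a uniform $U\in\F^{\lambda\times\lambda^3}$. For each $i$, independently, let
\[
(A_i,R_i)=\mathsf{Pre}(U),\qquad B_i=\Theta_iA_i+E_i,
\]
where $\Theta_i\in\F^{\ell_i\times\lambda}$ is uniform and $E_i\sim\chi^{\ell_i\times m}$. Start again unless, for all $i$, we have $A_iR_i=U$, the entries of $R_i$ are at most $m^2$ in absolute value, and those of $E_i$ are at most $\lambda$. This changes the distribution negligibly. Publish $\pp=(U,(A_i,R_i,B_i)_i)$.

To commit, draw a uniform $\rho\in\{0,1\}^{\lambda^3}$ and put $\pi_i=R_i\rho$. The commitment is $y=(y_0,y_1,\dots,y_k)$, padded with zeros to length $N$, where $y_0=U\rho$ and $y_i=B_i\pi_i+\lfloor q/2\rfloor z_i$.

Let $\beta$ be the power of two in $[\lambda^6,2\lambda^6)$. An opening to $z$ at $i$ is an integer vector $\pi\in[-\beta,\beta)^m$ with
\[
A_i\pi=y_0,\qquad B_i\pi+\lfloor q/2\rfloor z=y_i.
\]
Writing the coordinates of $\pi+\beta$ in binary turns this into a system with at most $2\lambda$ equations.

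{\bf Correctness.} We have $A_i\pi_i=U\rho$ and $\|\pi_i\|_\infty\le m^2\lambda^3<\beta$.

{\bf Binding.} Suppose $\pi$ and $\pi'$ open $y$ to $z$ and $z'$ at $i$. Then $A_i(\pi-\pi')=0$, so
\[
\lfloor q/2\rfloor(z'-z)=B_i(\pi-\pi')=E_i(\pi-\pi')\pmod q.
\]
The entries of $E_i(\pi-\pi')$ have absolute value at most $2m\lambda\beta<q/4$. Hence $z=z'$.

{\bf Hiding.} The simulator runs the scheme, except that $B_i$ and $y_i$ are uniform for every $i\notin J$. It needs only the messages in $J$, and its openings at $J$ are valid. We pass from the real experiment to the simulated one by treating each $i\notin J$ in turn, in four steps.
\begin{enumerate}
\item Draw $A_i$ uniformly and $R_i$ Gaussian, and set $U=A_iR_i$. The other pairs are still produced by $\mathsf{Pre}(U)$. By Lemma~\ref{lem:gpv}(2), the change is negligible.
\item Replace the rows of $B_i$ by uniform rows, one at a time. Given $A_i$ and the row in question, the rest of the experiment can be generated in time $\poly(\lambda)$. By Assumption~\ref{ass:lwe}, this step costs at most $\ell_i\lambda^{-2}$ in advantage.
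\item Replace $y_i$ by a uniform vector. To justify this, let $U'=B_iR_i$, so that $y_i=U'\rho+\lfloor q/2\rfloor z_i$. By Lemma~\ref{lem:gpv}(1), we may take $(A_i,B_i,U,U')$ to be uniform, with $R_i$ drawn from its conditional distribution given these four matrices. Then $U'$ is independent of $U$ and of all $R_j$ with $j\ne i$. Apart from $y_i$, the output depends on $\rho$ only through $U\rho$ and $(R_j\rho)_{j\ne i}$. Except with negligible probability over these matrices, this information takes at most $q^\lambda(2\beta)^{m\lambda}=2^{o(\lambda^3)}$ values. By Lemma~\ref{lem:lhl}, the change is negligible.
\item Undo the first step.
\end{enumerate}
The total advantage is at most $\sum_i\ell_i\lambda^{-2}+\lambda^{-\omega(1)}\le2/\lambda$. \qed

\section{Learning Against a Transparent Nature}

\begin{proof}[Proof of Theorem~\ref{thm:transparent}]
When an element is announced, the learner knows Nature's entire state, so it can simulate her reply to either prediction. Let $e_0$ and $e_1$ be the probabilities that predicting $0$ and $1$, respectively, is a mistake. Using $T^2$ simulations for each, the learner obtains estimates $\hat e_0,\hat e_1$. Their error $\eta=\max_j|e_j-\hat e_j|$ has expectation at most $1/T$. The learner predicts $0$ with probability $\hat e_1/(\hat e_0+\hat e_1)$, and predicts $1$ otherwise. If both estimates are zero, it tosses a fair coin.

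Given the estimates, the probabilities of the two kinds of mistake differ by
\[
\frac{|e_0\hat e_1-e_1\hat e_0|}{\hat e_0+\hat e_1}
=\frac{|(e_0-\hat e_0)\hat e_1-(e_1-\hat e_1)\hat e_0|}{\hat e_0+\hat e_1}\le\eta.
\]
They also differ by at most $\eta$ when both estimates are zero. Now condition only on the history of the game up to the announcement of the element. Let $m_j$ be the conditional probability that the learner errs and the label is $j$. We have shown that $|m_0-m_1|\le1/T$.

The oblivious Nature simulates this whole game privately, and presents the resulting elements and labels. Given the simulated history, the prediction of any outside learner is independent of the current label. It is therefore wrong with probability at least
\[
\min(m_0,m_1)\ge\tfrac12\,(m_0+m_1-1/T).
\]
There are at most $T$ rounds, so the outside learner makes at least $(\mu-1)/2$ expected mistakes. Taking it to be an optimal deterministic learner gives $(\mu-1)/2\le\LS(\cC)$.
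\end{proof}

\end{document}
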